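# Non-Resonance and Noise Preview in Output Regulation of Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the future of the noise a controller must know in order to regulate a linear Itô system exactly. The plants are square and stabilisable, are driven by any finite number of Brownian motions, and have a relative degree $r\ge0$, with no white noise in the first $r$ derivatives of the error. The error and these derivatives must tend to zero almost surely, with the state bounded in probability, for every coupling of the exosystem compatible with the relative degree.

We first prove that the stochastic regulator equation has, for every forcing, a possibly anticipating solution bounded in probability if and only if no Lyapunov exponent of the zero dynamics vanishes. Regulation without preview is possible exactly when all exponents are negative. Call *residual* the zero dynamics left after factoring out the subspace reached by the control-dependent noise. A constant preview suffices exactly when the residual exponents are negative, and it can then be arbitrarily short. Unlimited preview suffices exactly when no residual exponent vanishes, and a preview of order $\log t$ is then enough. This order is optimal when a residual exponent is positive and the residual dynamics contract with positive probability. For scalar plants of relative degree zero with state-dependent but no control-dependent noise we compute the critical constant.

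## I. Introduction

A stabilisable deterministic linear plant can track and reject all signals of an exosystem when its zeros avoid the exosystem's eigenvalues [1], [2]. This non-resonance condition allows unstable zeros. Hyperbolic zero dynamics play a similar role for nonlinear plants [3]. They also permit the tracking of arbitrary references that are known in advance [4], [5]. Preview of additive random disturbances is a classical subject as well, see [6] and its references.

Mellone and Scarciotti [7] developed output regulation for linear systems with multiplicative noise, and later studied path-wise tracking for nonlinear ones [8]. Their non-resonance condition asks the zero dynamics to decay exponentially, so it is a minimum-phase condition. They observe that it is stronger than its deterministic counterpart, and explain this by the absence of constant solutions of the stochastic regulator equations. Two questions remain. Is instability of the zero dynamics a true resonance, or only a lack of information? In the second case, how much information is missing?

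We answer both questions, measuring information by a preview $h(t)$: at time $t$ the controller knows the noise up to time $t+h(t)$. The "ideal" regulators of [7], which read the present noise, have $h=0$. Under Assumptions 1–3 below, and with solvability required for all admissible couplings of the exosystem, the results are as follows.

1. The regulator equation has a solution bounded in probability if and only if zero is not a Lyapunov exponent of the zero dynamics (Theorem 1). No commutativity, irreducibility or ellipticity is assumed.
2. Regulation without preview is possible if and only if all exponents are negative. With a constant preview, of any positive length, only the residual exponents have to be negative (Theorem 2).
3. If no residual exponent vanishes, a preview $c\log(2+t)$ suffices. If one vanishes, even the whole future does not suffice (Theorem 2).
4. If a residual exponent is positive and the residual dynamics can contract, the constant $c$ cannot be arbitrarily small. For a scalar plant with $r=0$, exponent $\lambda>0$, state-noise intensity $f^2>0$ and no control-dependent noise, its critical value is $2f^2/\lambda^2$ (Theorem 3).

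Sufficiency in 1) is the classical construction for hyperbolic affine cocycles [9, Section 5.6], see also [10]. The link between negative exponents and non-anticipating stationary solutions goes back to Bougerol and Picard [11]. The main new step is necessity for anticipating solutions. To our knowledge, such criteria were available only for scalar equations [12] and for constant coefficients [13]. Our proof uses a form of the invariance principle of Ledrappier [14] and Crauel [15], which we derive by an argument in the style of Guivarc'h and Raugi [16]. The effect of a short preview comes from the known degeneracy of anticipating control in the diffusion term [17], [18].

Section II fixes the framework. Section III treats the regulator equation and Section IV the regulation problem. Section V revisits an example of [7], and Section VI concludes.

**Notation.** $W=(W^1,\dots,W^N)$, $N\ge1$, is a two-sided Brownian motion on its canonical space $(\Omega,\mathbb P)$, with shifts $\theta_t$. Its increments on $[s,t]$ generate $\mathcal F_s^t$. A family $z_t$ is *bounded in probability* if $\sup_t\mathbb P(|z_t|>L)\to0$ as $L\to\infty$. This replaces the uniform bound of [7], which even an Ornstein–Uhlenbeck process violates. A statement depending on an integer $\ell$ holds *with exponentially high probability* (w.e.p.) if its failure probability decays exponentially in $\ell$. It then also holds w.e.p. for all larger indices at once.

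## II. Preliminaries

Consider the plant and exosystem
$$
\begin{aligned}
dx&=(Ax+Bu+P\omega)\,dt+\sum_{i=1}^N(F_ix+G_iu+R_i\omega)\,dW^i,\\
e&=Cx+Du+Q\omega,\qquad \dot\omega=S\omega,
\end{aligned}\tag{1}
$$
with $x\in\mathbb R^n$, $u,e\in\mathbb R^m$, $\omega\in\mathbb R^\nu$ and deterministic $x_0,\omega_0$.

**Assumption 1.** $S$ is diagonalisable over $\mathbb C$ and its eigenvalues lie on the imaginary axis.

**Assumption 2.** Either $r=0$ and $\beta=D$ is invertible, or $r\ge1$ and:

- $D=0$, $CA^jB=0$ for $j\le r-2$, and $\beta=CA^{r-1}B$ is invertible;
- $CA^jF_i=0$ and $CA^jG_i=0$ for $j\le r-1$.

The data $(P,R_i,Q)$ are *admissible* if $CA^jR_i=0$ for $j\le r-1$. For $r=0$ all data are admissible. For $r\ge1$ we require one more noise-free derivative than [7], so that the input need not contain white noise.

Put $Q_0=Q$ and $Q_j=CA^{j-1}P+Q_{j-1}S$. Then $e^{(j)}=CA^jx+Q_j\omega$ for $j<r$, and
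$$v:=e^{(r)}=CA^rx+\beta u+Q_r\omega$$
can be taken as the new input. The map $x\mapsto(CA^jx)_{j<r}$ is onto, as one sees on the columns of $B,\dots,A^{r-1}B$. Choose $\Pi^0$, linear in the data, with $CA^j\Pi^0=-Q_j$ for $j<r$. Then $\xi=x-\Pi^0\omega$ satisfies
$$d\xi=(\mathsf A\xi+\mathsf Bv+\mathsf P\omega)\,dt+\sum_i(\mathsf F_i\xi+\mathsf G_iv+\mathsf R_i\omega)\,dW^i,\tag{2}$$
where $\mathsf B=B\beta^{-1}$, $\mathsf G_i=G_i\beta^{-1}$, $\mathsf A=A-\mathsf BCA^r$ and $\mathsf F_i=F_i-\mathsf G_iCA^r$.

A subspace is *invariant* if it is invariant under $\mathsf A$ and all $\mathsf F_i$. Let $\Phi_{t,s}$ be the transition matrix of $d\xi=\mathsf A\xi\,dt+\sum\mathsf F_i\xi\,dW^i$. We keep the same symbols for the maps induced on invariant subspaces and their quotients. Three subspaces matter:

- $\mathcal V=\bigcap_{j<r}\ker CA^j$, which is $\mathbb R^n$ if $r=0$;
- $\mathcal G$, the smallest invariant subspace containing the ranges of the $G_i$;
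- $\mathcal R$, the smallest invariant subspace containing $\mathcal G$ and the range of $B$.

Modulo $\mathcal V$, system (2) is the noise-free chain of integrators $e^{(r)}=v$. Hence $\mathcal V$ is invariant, contains $\mathcal G$ and the ranges of $\mathsf P,\mathsf R_i$, and $\mathcal R+\mathcal V=\mathbb R^n$. All matrices $\mathsf P,\mathsf R_i$ with ranges in $\mathcal V$ occur: take $Q=0$, $P=\mathsf P$, $R_i=\mathsf R_i$. The *zero dynamics* are those of $\Phi$ on $\mathcal V$, and the *residual dynamics* are those on $\mathcal V/\mathcal G$.

**Assumption 3.** All Lyapunov exponents on $\mathbb R^n/\mathcal R$ are negative.

This holds whenever a feedback $u=Kx$ makes the unforced plant almost surely exponentially stable.

To allow anticipation, we define the state by variation of constants:
$$\xi_t=\xi^0_t+\Phi_{t,0}\int_0^t d\Xi_s\,v_s,\qquad d\Xi_s=\Phi_{s,0}^{-1}\Big[\big(\mathsf B-\sum_i\mathsf F_i\mathsf G_i\big)ds+\sum_i\mathsf G_i\,dW^i\Big].\tag{3}$$
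Here $\xi^0$ is the Itô solution for $v=0$. An *input* is a sum $v'+v''$. The part $v'$ is progressively measurable and locally square integrable, and is integrated in Itô's sense. The part $v''$ has right-continuous paths of locally bounded variation, and is integrated path by path. For adapted inputs, (3) is the Itô solution. For a non-decreasing function $h$, the input has *preview* $h$ if $v''_t$ is $\mathcal F_0^{t+h(t)}$-measurable.

We use three facts on products $\Phi_{k,j}$ of i.i.d. invertible matrices on a $q$-dimensional space $V$, whose log-norms and inverse log-norms are integrable.

**(F1)** Oseledets' theorem [9]. The singular values of $\Phi_{\ell,0}$ grow at deterministic rates $\lambda_1\ge\dots\ge\lambda_q$. The positive, zero and negative rates give a stationary splitting $V=E^u_k\oplus E^c_k\oplus E^s_k$ transported by $\Phi$. The space $E^s_0$ consists of the vectors that decay exponentially in forward time. It is the limit of the most contracted singular subspaces of $\Phi_{\ell,0}$, and depends only on the future. The same holds for $E^u_0$ in backward time.

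**(F2)** If $V'$ is invariant, the exponents on $V$ are those on $V'$ together with those on $V/V'$ [19].

**(F3)** If $V$ is irreducible, then $\ell^{-1}E\log|\Phi_{\ell,0}z|\to\lambda_1$ uniformly over unit vectors $z$ [20], [21, Chapter 4].

## III. Solvability of the Regulator Equation

Let $V$ be an invariant subspace or a quotient of two such subspaces, and let $\mathcal M=\mathrm{Hom}(\mathbb R^\nu,V)$. For a *forcing* $(\mathsf P,\mathsf R_1,\dots,\mathsf R_N)\in\mathcal M^{N+1}$ consider
$$d\Pi=(\mathsf A\Pi-\Pi S+\mathsf P)\,dt+\sum_i(\mathsf F_i\Pi+\mathsf R_i)\,dW^i.\tag{4}$$
For $V=\mathcal V$ this is what remains of the regulator equations of [7] after the input is eliminated. The solution is affine in $\Pi_0$, so any random initial value can be substituted. At integer times $z=\Pi\omega$ obeys
$$z_{k+1}=g_k(z_k),\qquad g_k(z)=\Psi_kz+H_k\omega(k),\qquad \Psi_k=\Phi_{k+1,k}.$$
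The pairs $(\Psi_k,H_k)$ are i.i.d. and $\mathcal F_k^{k+1}$-measurable. The matrices $\Psi_k^{\pm1}$ and $H_k$ have all moments.

### A. Steady States

Fix $\omega_0\ne0$. Let $\mathbb T$ be the closure of $\{e^{Sk}\omega_0\}_{k\ge0}$, with its unique $e^S$-invariant probability. Note that $0\notin\mathbb T$. The map $\Theta(W,w)=(\theta_1W,e^Sw)$ is ergodic on $\Omega\times\mathbb T$, because $\theta_1$ is mixing. On this space put $\omega(k)=e^{Sk}w$ and $\mathcal B_k=\sigma(w)\vee\mathcal F_{-\infty}^k$.

A *steady state* is a measurable $\zeta:\Omega\times\mathbb T\to V$ with $\zeta\circ\Theta=g_0(\zeta)$ almost surely. It is *causal* if it is $\mathcal B_0$-measurable.

**Lemma 1.** Suppose that $z_k$ is bounded in probability and $z_{k+1}-g_k(z_k)\to0$ in probability. Then a steady state exists. If $z_k$ is $\mathcal F_{-\infty}^{k+p}$-measurable for a fixed integer $p\ge0$, a causal one exists.

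*Proof.* Let $\mu$ be a weak limit point of the Cesàro means of the laws of $(\theta_kW,\omega(k),z_k)$. Its marginal on $\Omega\times\mathbb T$ is the product measure. The Krylov–Bogolyubov argument shows that $\mu$ is invariant under $(W,w,z)\mapsto(\Theta(W,w),g_0(z))$. That argument applies because all these laws have marginal $\mathbb P$, and $(\Psi_0,H_0)$ equals a continuous function off a set of arbitrarily small probability. Since $\Theta$ is invertible, the conditional laws of $z$ satisfy $\mu_{\Theta(W,w)}=g_0\mu_{W,w}$.

For a probability $\rho$ on $V$, let $K(\rho)$ be the set of points such that every closed half-space containing the point has mass at least $1/(q+1)$. This set is compact and convex, and it is non-empty by the centrepoint theorem [22]. The map $K$ has closed graph. Hence the centroid of $K(\rho)$, taken within its affine hull, is a Borel function of $\rho$. It commutes with affine bijections, so applying it to $\mu_{W,w}$ gives a steady state $\zeta$.

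Under the last hypothesis, the increments after time $p$ are independent of the triple (path up to time $p$, $w$, $z$) under every law above, hence under $\mu$. So $\mu_{W,w}$ and $\zeta$ are $\mathcal B_p$-measurable. Then $\zeta\circ\Theta^p=g_{p-1}\cdots g_0(\zeta)$ is $\mathcal B_p$-measurable, which means that $\zeta$ is causal. ∎

The next lemma says that a steady state can depend on the future only along strictly unstable directions.

**Lemma 2.** For every steady state, the affine space $\zeta+E^u_0$ is measurable with respect to $\sigma(w)\vee\mathcal F_{-\infty}^0$, and $\zeta+E^s_0$ with respect to $\sigma(w)\vee\mathcal F_0^\infty$.

*Proof.* Let $\bar\zeta_k$ be the orthogonal projection of $\zeta\circ\Theta^k$ on $(E^u_k)^\perp$. The map $g_{k-1}\cdots g_0$ induces a $\mathcal B_k$-measurable affine bijection $\bar g^k:(E^u_0)^\perp\to(E^u_k)^\perp$ which sends $\bar\zeta_0$ to $\bar\zeta_k$. By (F1) its linear part grows subexponentially.

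Let $\mu_k$ and $\mu'_k$ be the conditional laws of $\bar\zeta_k$ and $\bar\zeta_0$ given $\mathcal B_k$. Then
$$\mu_k=\mu_0\circ\Theta^k=\bar g^k\mu_k'.$$
By martingale convergence, $\mu'_k$ tends weakly to a point mass almost surely.

Let $\mathcal L_k$ be the affine hull of the support of $\mu_k$. Since $\mu'_k(\mathcal L_0)=1$, we have $\mathcal L_k\subseteq\bar g^k\mathcal L_0$. The two dimensions have the same law, so equality holds. By ergodicity the dimension is a constant $d$. We must show that $d=0$.

Suppose $d\ge1$. Let $\varphi_k$ be the logarithm of the factor by which $\bar g^k:\mathcal L_0\to\mathcal L_k$ multiplies $d$-volumes. It is the Birkhoff sum of the integrable function $\varphi_1$. Subexponential growth gives $E\varphi_1\le0$.

Let $\Delta(\rho,s)$ be the probability that $d+1$ independent samples of $\rho$ span a simplex of volume greater than $s$. For some $\varepsilon>0$ the event $\mathcal E=\{\Delta(\mu_0,\varepsilon)>\varepsilon\}$ has positive probability. By Kesten's theorem [23], ergodic sums with non-positive mean almost surely do not tend to $+\infty$. Apply this to the first-return map of $\mathcal E$. For almost every point of $\mathcal E$ we obtain $L<\infty$ and infinitely many $k$ such that $\Delta(\mu_k,\varepsilon)>\varepsilon$ and $\varphi_k\le L$. For these $k$,
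$$\Delta(\mu'_k,\varepsilon e^{-L})>\varepsilon,$$
which contradicts convergence to a point mass. The second claim follows by reversing time. ∎

### B. Translations Generated by the Forcing

In Stratonovich form, the transition matrix $\hat\Phi_t$ of $(z,\omega)$ solves $d\hat\Phi=X_0\hat\Phi\,dt+\sum X_i\hat\Phi\circ dW^i$, with
$$X_0=\begin{pmatrix}\tilde A&\tilde P\\0&S\end{pmatrix},\quad X_i=\begin{pmatrix}\mathsf F_i&\mathsf R_i\\0&0\end{pmatrix},\quad\text{and}\quad \hat\Phi_1=\begin{pmatrix}\Psi_0&H_0\\0&e^S\end{pmatrix}.$$
Here $\tilde A=\mathsf A-\frac12\sum\mathsf F_i^2$ and $\tilde P=\mathsf P-\frac12\sum\mathsf F_i\mathsf R_i$. Let $\mathfrak i$ be the smallest Lie algebra that contains $X_1,\dots,X_N$ and is stable under $\mathrm{ad}X_0$.

**Lemma 3.** If a polynomial $\psi$ satisfies $\psi(\hat\Phi_1)=0$ almost surely, then $\psi(e^Y\hat\Phi_1)=0$ almost surely for every $Y\in\mathfrak i$.

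*Proof.* Write $\psi=\phi\circ\varrho$, where $\phi$ is linear and $\varrho(g)=\bigoplus_{j\le\deg\psi}g^{\otimes j}$. The process $y_t=\varrho(\hat\Phi_t)$ solves
$$dy=Z_0y\,dt+\sum_i Z_iy\,dW^i,\qquad y_0=I,$$
with $Z_i=d\varrho(X_i)$ and $Z_0=d\varrho(X_0)+\frac12\sum Z_i^2$. Put $Z_i(s)=e^{sZ_0}Z_ie^{-sZ_0}$. The Wiener chaos kernels of $y_1$ are
$$Z_{i_j}(1-t_j)\cdots Z_{i_1}(1-t_1)\,e^{Z_0},\qquad 0<t_1<\dots<t_j<1,\quad j\ge0.$$
They are analytic in the times. So a linear functional vanishes almost surely at $y_1$ exactly when it vanishes on $\mathcal Ae^{Z_0}$, where $\mathcal A$ is the unital associative algebra generated by all $Z_i(s)$, $s\in\mathbb R$.

The algebra $\mathcal A$ contains $Z_1,\dots,Z_N$ and is stable under $\mathrm{ad}Z_0$, hence under $\mathrm{ad}\,d\varrho(X_0)$. It therefore contains $d\varrho(Y)$ and its exponential $\varrho(e^Y)$. Thus $\phi(\varrho(e^Y)\,\cdot\,)$ also vanishes on $\mathcal Ae^{Z_0}$. ∎

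For each forcing define
$$\mathfrak n=\Big\{T\in\mathcal M:\begin{pmatrix}0&T\\0&0\end{pmatrix}\in\mathfrak i\Big\}.$$

**Lemma 4.** If $V$ is irreducible, the spaces $\mathfrak n$ span $\mathcal M$ as the forcing varies.

*Proof.* If all $\mathsf F_i$ vanish, then $\mathsf R_1\in\mathfrak n$ and the claim holds. Assume that some $\mathsf F_i\neq0$.

Let $\mathfrak g\subset\mathfrak{gl}(V)\times\mathbb R$ be the Lie algebra generated by $(\tilde A,1)$ and the $(\mathsf F_i,0)$. It is reductive, because $V\oplus\mathbb R$ is a faithful semisimple module. It acts on $\mathcal M$ by $(Y,s)T=YT-sTS$. This module is a tensor product of semisimple modules, so it is semisimple. It has no non-zero element annihilated by $\mathfrak g$. Indeed, the range of such an element would be invariant, hence equal to $V$, and all $\mathsf F_i$ would vanish on it.

Let $\mathfrak N$ be the span of the spaces $\mathfrak n$. It is a submodule. For a given forcing, the Lie algebra $\mathbb R(X_0,1)\oplus(\mathfrak i\times\{0\})$ maps onto $\mathfrak g$ with kernel $\mathfrak n$. The upper right block therefore defines a linear map $\mathfrak g\to\mathcal M/\mathfrak N$. The formula for the commutator of block triangular matrices says that this map is a 1-cocycle.

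The first cohomology of a reductive Lie algebra with values in a finite-dimensional semisimple module without invariants is zero [24, Theorem 10]. Hence there is $T$ such that
$$\tilde P\equiv\tilde AT-TS,\qquad \mathsf R_i\equiv\mathsf F_iT\pmod{\mathfrak N}.$$
The forcing was arbitrary, so a linear map from $\mathcal M/\mathfrak N$ to $(\mathcal M/\mathfrak N)^{N+1}$ is onto. Thus $\mathfrak N=\mathcal M$. ∎

### C. The Non-Resonance Condition

**Proposition 1.** If every forcing has a steady state, no exponent on $V$ vanishes. If every forcing has a causal steady state, all exponents on $V$ are negative.

*Proof.* First let $V$ be irreducible. Put $U=E^u_0$ for the first claim and $U=\{0\}$ for the second. In both cases it suffices to prove that
$$\Psi_0U\oplus E^s_1=V.\tag{5}$$

Fix a forcing and its steady state $\zeta$. Condition on $w$ and on the increments outside $[0,1]$. This does not change the law of $\hat\Phi_1$. By Lemma 2, or by causality, it fixes the affine spaces $\zeta+U$ and $\zeta\circ\Theta+E^s_1$. Choose points $a^-,a^+$ in these spaces, and bases $(u_j)$ of $U$ and $(s_j)$ of $E^s_1$. Since $g_0(\zeta)=\zeta\circ\Theta$, almost surely
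$$(\Psi_0a^-+H_0w-a^+)\wedge\bigwedge_j\Psi_0u_j\wedge\bigwedge_js_j=0.$$

This is a polynomial identity in $\hat\Phi_1$. By Lemma 3 it persists when $H_0$ is replaced by $H_0+Te^S$, for any $T\in\mathfrak n$. The vectors $\Psi_0u_j$ and $s_j$ are linearly independent by (F1). Subtracting the two identities gives
$$Te^Sw\in\Psi_0U\oplus E^s_1\quad\text{almost surely}.$$
The right-hand side does not depend on the forcing. By Lemma 4, finitely many such $T$ span $\mathcal M$. Since $e^Sw\ne0$, (5) follows.

For general $V$ we use induction on the dimension. Let $V'$ be a proper non-zero invariant subspace. The hypothesis passes to $V/V'$, so the conclusion holds there. If a forcing has its ranges in $V'$, its steady state projects to a stationary solution of the unforced equation on $V/V'$. That solution is zero, because every non-zero vector grows exponentially in forward or in backward time. So the hypothesis passes to $V'$, and (F2) completes the proof. ∎

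When no exponent vanishes, let $J_k$ be the projection on $E^u_k$ along $E^s_k$, and define
$$\Pi^*_0=\sum_{j<0}(I-J_0)\Phi_{0,j+1}H_je^{Sj}-\sum_{j\ge0}J_0\Phi_{0,j+1}H_je^{Sj}.\tag{6}$$

**Theorem 1.** Let Assumption 1 hold. Equation (4) has, for every forcing, a solution bounded in probability on $t\ge0$ if and only if no Lyapunov exponent on $V$ vanishes. Such a solution with $\mathcal F_{-\infty}^0$-measurable initial value exists for every forcing if and only if all exponents are negative.

*Proof.* *Necessity:* apply Lemma 1 to $z_k=\Pi_k\omega(k)$, and then Proposition 1.

*Sufficiency:* the terms of (6) decay exponentially almost surely, by [9, Section 5.6] or by (7) below. Substitution shows that $\Pi^*_k=\Pi_0^*\circ\theta_k$ satisfies $\Pi^*_{k+1}e^S=\Psi_k\Pi^*_k+H_k$. The solution starting at $\Pi_0^*$ thus has a law invariant under integer shifts, so it is bounded in probability. If all exponents are negative, then $J_0=0$ and (6) depends only on the past. ∎

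*Remark 1.* In the causal theorem of [11], one forcing without a proper invariant affine subspace is enough. That is false for anticipating solutions. The system
$$dz_1=z_1dt+dW,\qquad dz_2=-z_2dt+dW,\qquad dz_3=dt+(z_1+z_2)dW$$
has exponents $1,0,-1$ and no proper invariant affine subspace. Yet it has a stationary solution, with $z_3=z_1z_2$.

## IV. Full-Information Problem with Preview

**Problem 1.** Given a preview $h$ and admissible data, find for every $(x_0,\omega_0)$ an input with preview $h$ such that the following hold.

- **(S)** The state is bounded in probability, and tends to zero almost surely if $\omega_0=0$.
- **(R)** Almost surely $e^{(j)}_t\to0$ for $0\le j\le r$.

These conditions make $u$ bounded in probability for large times. By superposition, the solvable data form a linear subspace or the empty set. So if the problem is not solvable for all data, it is unsolvable for almost all.

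### A. Steering with a Known Noise Path

The *response* to an input is the term $\Phi_{t,0}\int_0^td\Xi\,v$ in (3).

**Lemma 5.** There is a finite $\mathcal F_0^1$-measurable $\kappa$ such that, almost surely, the following hold.

1. Every $z\in\mathcal R$ is the response at time 1 to a step input on $[0,1]$. The input and its response are bounded by $\kappa|z|$.
2. If $z\in\mathcal G$ and $\varepsilon>0$, the input can be bounded by $\varepsilon$, with the response still bounded by $\kappa|z|$.

The inputs depend measurably on $z$, $\varepsilon$ and the increments on $[0,1]$.

*Proof.* We use Bismut's zero–one argument [25]. Let $Y_t$ be $\Xi_t$ or $\Phi_{t,0}^{-1}[\mathsf G_1\cdots\mathsf G_N]$. By Blumenthal's law, the subspace $\bigcap_{\delta>0}\sum_{t\le\delta}\mathrm{im}\,Y_t$ is deterministic. If $a$ is orthogonal to it, then $a^\top Y_t=0$ up to a positive stopping time.

By Itô's formula, the vectors $z$ with $a^\top\Phi_{t,0}^{-1}z=0$ up to that time form an invariant subspace. For both choices of $Y$ it contains $\mathcal G$. For $Y=\Xi$ it contains $\mathcal R$. Hence, as $v$ and $\phi_i$ range over dyadic step functions, the integrals
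$$\int_0^1d\Xi\,v\qquad\text{and}\qquad\sum_i\int_0^1\Phi_{t,0}^{-1}\mathsf G_i\phi_i\,dt$$
fill $\mathcal R$ and $\mathcal G$, respectively. Take the first dyadic level at which both maps are onto, and their right inverses of least norm. This proves 1).

For 2), choose $\phi$ by this right inverse so that the second integral equals $\Phi_{1,0}^{-1}z$. On a finer dyadic grid put
$$v_t=\sum_i\phi_i(t)\,(W^i_{t_{j+1}}-W^i_{t_j}),\qquad t\in[t_j,t_{j+1}).$$
As the mesh tends to zero, $\sup|v|\to0$. Along a deterministic subsequence of grids, the sums defining the covariations $[\Xi,W^i]$ converge uniformly almost surely. Hence, for all step functions $\phi$ at once,
$$\int_0^td\Xi\,v\;\longrightarrow\;\sum_i\int_0^t\Phi_{s,0}^{-1}\mathsf G_i\phi_i\,ds\quad\text{uniformly in }t.$$
The terminal defect lies in $\mathcal R$ and tends to zero. Remove it by 1), enlarge $\kappa$ to exceed the bound on the limiting response, and take the first grid that meets both bounds. ∎

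### B. Reconstruction of the Steady State

**Lemma 6.** Suppose that no exponent on $V$ vanishes. There are $\gamma>0$ and $\mathcal F_{-\ell}^{\ell}$-measurable matrices $J^{(\ell)},\Pi^{(\ell)}$ such that w.e.p.
$$\|\Phi_{\ell,0}(I-J_0)\|\le e^{-\gamma\ell},\qquad\|\Phi_{-\ell,0}J_0\|\le e^{-\gamma\ell},\tag{7}$$
$$\|J_0\|+\|\Pi_0^*\|\le e^{\ell},\qquad\|J_0-J^{(\ell)}\|+\|\Pi^*_0-\Pi^{(\ell)}\|\le e^{-\gamma\ell}.\tag{8}$$
All exponential rates are independent of the forcing.

*Proof.* Put $\Lambda_j=\lambda_1+\dots+\lambda_j$. For every $\varepsilon>0$, w.e.p.
$$\big|\log\|\wedge^j\Phi_{\ell,0}\|-\ell\Lambda_j\big|\le\varepsilon\ell.\tag{9}$$
For the upper bound, split the product into long i.i.d. blocks and use submultiplicativity and Chernoff's inequality. For the lower bound, choose by (F2) an irreducible subquotient of $\wedge^jV$ with top exponent $\Lambda_j$. By (F3), for a large block length $p$ and a small $s>0$, all unit vectors $z$ of this subquotient satisfy
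$$E|(\wedge^j\Phi_{p,0})z|^{-s}\le e^{-sp(\Lambda_j-\varepsilon/2)}.$$
Iterate and apply Markov's inequality.

Let $d=\dim E^u$. If $d=0$ or $d=q$, then $J_0$ is constant and (7) follows from (9). Otherwise we argue as in the avalanche principle [26]. Fix $0<\alpha<\lambda_d-\lambda_{d+1}$, take $\varepsilon$ small, and write $Z_{k,j}=\wedge^d\Phi_{k,j}$.

Let $\mathbf u_\ell$ be the leading left singular vector of $Z_{0,-\ell}$, and $\mathbf s_\ell$ the leading right singular vector of $Z_{\ell,0}$. The sine of the angle between $\mathbf u_\ell$ and $\mathbf u_{\ell+1}$ is at most the ratio of the second to the first singular value of $Z_{0,-\ell}$, times the condition number of the added factor. The same holds for $\mathbf s_\ell$. By (9), w.e.p. these vectors are, up to sign, within $e^{-\alpha\ell}$ of their limits $\mathbf u$ and $\mathbf s$. By (F1) the limits represent $E^u_0$ and $(E^s_0)^\perp$.

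Replacing $Z_{0,-\ell}$, and then $Z_{\ell,0}$, by their rank-one parts gives w.e.p.
$$
\begin{aligned}
|Z_{\ell,0}\mathbf u|&\ge\frac{\|Z_{\ell,-\ell}\|}{\|Z_{0,-\ell}\|}-2e^{-\alpha\ell}\|Z_{\ell,0}\|\ge e^{(\Lambda_d-4\varepsilon)\ell},\\
|\langle\mathbf s,\mathbf u\rangle|&\ge\frac{|Z_{\ell,0}\mathbf u|}{\|Z_{\ell,0}\|}-2e^{-\alpha\ell}\ge e^{-6\varepsilon\ell}.
\end{aligned}
$$
The number $\langle\mathbf s,\mathbf u\rangle$ is the determinant of the orthogonal projection from $E^u_0$ to $(E^s_0)^\perp$. Hence $\|J_0\|\le e^{6\varepsilon\ell}$. For a unit vector $z$,
$$\mathrm{dist}(\Phi_{\ell,0}z,E^u_\ell)\le\frac{\|\wedge^{d+1}\Phi_{\ell,0}\|}{|Z_{\ell,0}\mathbf u|}\le e^{(\lambda_{d+1}+5\varepsilon)\ell}.$$
Multiplying by $\|I-J_\ell\|$ proves the first bound in (7). Time reversal proves the second.

Let $J^{(\ell)}$ be the projection built from $\mathbf u_\ell,\mathbf s_\ell$, or zero if the subspaces are not transversal. Its error is $O(e^{(12\varepsilon-\alpha)\ell})$ w.e.p. Define $\Pi^{(\ell)}$ by keeping the terms $|j|\le\delta\ell$ of (6) and replacing $J_0$ by $J^{(\ell)}$. For small $\delta$, Markov's inequality gives
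$$\sum_{|j|\le\delta\ell}\|\Phi_{0,j+1}H_j\|\le e^{\varepsilon\ell}\quad\text{w.e.p.}$$
The omitted tail is exponentially small w.e.p., by (7) and stationarity. This proves (8), after decreasing $\gamma$. The forcing enters linearly, so it affects only the prefactors. ∎

### C. Solution to the Problem

**Theorem 2.** Let Assumptions 1–3 hold. Problem 1 is solvable for all admissible data:

- **(a)** with $h=0$, if and only if all exponents on $\mathcal V$ are negative;
- **(b)** with any given constant $h\in(0,\infty)$, if and only if all exponents on $\mathcal V/\mathcal G$ are negative;
- **(c)** with $h=\infty$, if and only if no exponent on $\mathcal V/\mathcal G$ vanishes.

In case (c) the preview $h(t)=c\log(2+t)$ suffices, for a constant $c$ independent of the data and initial conditions.

*Proof.* Identify $V=\mathcal V/\mathcal G$ with $\mathcal V\cap\mathcal G^\perp$.

*Necessity:* take $\omega_0\neq0$ and let $z_k$ be the orthogonal projection of $\xi_k$ on $V$. Modulo $\mathcal G$ we have $d\Xi_s=\Phi_{s,0}^{-1}\mathsf B\,ds$. Therefore
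$$z_{k+1}=g_k(z_k)+\epsilon_k,\qquad|\epsilon_k|\le\chi_k\eta_k,\qquad\eta_k=\sup_{t\ge k}\sum_{j\le r}|e_t^{(j)}|.\tag{10}$$
Here $\chi_k$ is a constant times $\sup_{s\in[k,k+1]}\|\Phi_{k+1,s}\|$, with the norm taken on $\mathbb R^n$. By (R), $\epsilon_k\to0$ in probability. Lemma 1 and Proposition 1 give (b) and (c).

For (a), project on $\mathcal V$ instead. The input is adapted and tends to zero, so its Itô integrals over $[k,k+1]$ also tend to zero in probability. The same two results apply.

*Sufficiency:* a deterministic input on $[0,1]$ brings the chain of integrators to rest, so that $\xi_1\in\mathcal V$. In case (a), put $v=0$ afterwards. Then $\xi-\Pi^*\omega$, with $\Pi^*$ computed on $\mathcal V$, decays exponentially, and (S) and (R) hold.

Consider (c). Choose $L$ with $\mathbb P(\kappa\le L)\ge1/2$, and call $[k-1,k]$ *good* if $\kappa\circ\theta_{k-1}\le L$. Let $k_1<k_2<\cdots$ be the right endpoints of the good intervals after time 1. Put $v=0$ on all other intervals after time 1.

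Let $\mathrm{pr}$ be the orthogonal projection of $V$ onto $V\cap\mathcal R$. The quotient $\mathcal V/(\mathcal V\cap\mathcal R)\cong\mathbb R^n/\mathcal R$ has negative exponents, so no non-zero vector in it decays in backward time. Hence $E^u_k\subseteq V\cap\mathcal R$ and $\mathrm{pr}\,J_k=J_k$.

Put $\ell_k=\lceil c'\log k\rceil$, $\hat J_k=J^{(\ell_k)}\circ\theta_k$ and $\hat\Pi_k=\Pi^{(\ell_k)}\circ\theta_k$. Set both matrices to zero for the finitely many $k$ with $\ell_k>k$. On a good interval $[k-1,k]$, write the state that $v=0$ would produce at time $k$ as $z+z'$, with $z\in V$ and $z'\in\mathcal G$. Apply the sum of two inputs from Lemma 5:

- the input of part 1) with target $d_k=-\mathrm{pr}\,\hat J_k\big(z-\hat\Pi_k\omega(k)\big)$;
- the input of part 2) with target $-z'$ and $\varepsilon=1/k$.

Then $\xi_k=z+d_k\in V$. The preview used is at most $\ell_k+1$, which is at most $c\log(2+t)$ for a suitable $c$.

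By Lemma 6, Markov's inequality and the Borel–Cantelli lemma, there is $K$, independent of $c'$ and of the data, such that almost surely for large $k$:

- the gaps between good intervals near $k$ are at most $K\log k$;
- $J_k$, $\Pi^*_k$ and all transition matrices on $\mathbb R^n$ between times in $[k_j,k_{j+1}]\ni k$ have norm at most $k^K$;
- $\|\Phi_{l,k}(I-J_k)\|\le k^Ke^{-\gamma(l-k)}$ for all $l\ge k$.

The last bound uses (7) when $l-k$ exceeds a multiple of $\log k$, and moment bounds otherwise. If $c'$ is large, the errors of $\hat J_k$ and $\hat\Pi_k$ are eventually at most $k^{-\gamma c'}$. Fix such a $c'$ with $\gamma c'>3K+2$.

The deviations $y_j=\xi_{k_j}-\Pi^*_{k_j}\omega(k_j)$ satisfy
$$y_{j+1}=\Phi_{k_{j+1},k_j}(I-J_{k_j})\,y_j+O\big(k_j^{K-\gamma c'}(1+|y_j|)\big).$$
Iterating, we get, with a finite random constant $C'$,
$$|y_j|\le C'e^{-\gamma k_j}+C'\sum_{i<j}e^{-\gamma(k_j-k_{i+1})}\,k_i^{-K-2}\,(1+|y_i|).$$
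The discrete Gronwall inequality shows that $y_j$ is bounded. The same estimate then gives $y_j=O(k_j^{-K-2})$. Thus
$$d_{k_{j+1}}=y_{j+1}-\Phi_{k_{j+1},k_j}y_j\to0,$$
and so $v\to0$. The lower derivatives of $e$ vanish at all positive integer times, which proves (R).

For $t\in[k_j,k_{j+1}]$, the state is the motion with $v=0$ from $\Pi^*_{k_j}\omega(k_j)+y_j$, plus a response bounded by $L(|d_{k_{j+1}}|+|z'|)$. The distances from $t$ to $k_j$ and $k_{j+1}$ have geometric tails. The matrices $\Pi^*_k$ and the flows over bounded windows have shift-invariant laws. Hence the state is bounded in probability. If $\omega_0=0$, the state is $O(k_j^K|y_j|+|d_{k_{j+1}}|)$, which tends to zero. This proves (S).

In case (b), take $h$ as the unit of time and use the same construction with $\hat J_k=J_k=0$. The preview is one unit, and $y_j$ decays exponentially. ∎

### D. A Note on the Length of the Preview

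**Theorem 3.** Let Assumptions 1–3 hold, let some exponent on $V=\mathcal V/\mathcal G$ be positive, and let $h(t)=c\log(2+t)$.

1. Suppose that $\mathbb P(\|\Phi_{p,0}\|<1)>0$ on $V$ for some integer $p\ge1$. If $c>0$ is small enough, Problem 1 is unsolvable for almost all admissible data.
2. Suppose that $n=m=1$, $r=0$, all $G_i=0$ and $f^2=\sum F_i^2>0$, so that the exponent is $\lambda=\mathsf A-f^2/2>0$. The problem is solvable for all data if $c>2f^2/\lambda^2$, and unsolvable for almost all data if $c<2f^2/\lambda^2$.

*Proof.* By Theorem 2 we may assume that no exponent vanishes. With $\chi_j$ as in (10), let
$$\mathcal E_{k,\ell}=\Big\{\sum_{j=k-\ell}^{k-1}\|\Phi_{k,j+1}\|\,\chi_j\le L\Big\}.$$
We claim that $\mathbb P(\mathcal E_{k,\ell})\ge e^{-\iota\ell}$ for large $\ell$, with suitable $L$ and $\iota$.

In case 1), require every block of length $p$, counted backwards from $k$, to have norm at most $1-\varepsilon$, with its factors and its $\chi_j$ bounded by $1/\varepsilon$. For small $\varepsilon$ this gives a finite $\iota$.

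In case 2), use Girsanov's theorem to give $\log\Phi$ the drift $-\varepsilon$. Under the new measure the infinite sum converges, so the event has probability at least $3/4$ for large $L$. With probability $1/2$ the density of $\mathbb P$ is at least $e^{-(\lambda+\varepsilon)^2\ell/(2f^2)}$. So every $\iota>\lambda^2/(2f^2)$ works.

*Unsolvability.* Let $c<c'<1/\iota$ and $\ell_k=\lceil c'\log k\rceil$. Suppose that the problem is solvable for all data, and fix $\omega_0\ne0$. The second Borel–Cantelli lemma, applied to disjoint windows, shows that $\mathcal E_{k,\ell_k}$ occurs infinitely often. Let $\tau=\tau_l$ be the first $k\ge l$ at which it occurs.

For large $l$, the vector $a_l=g_{\tau-1}\cdots g_{\tau-\ell_\tau}(z_{\tau-\ell_\tau})$ is determined by the noise up to the stopping time $\tau$. By (10),
$$|z_\tau-a_l|\le L\eta_{\tau-\ell_\tau}\to0.$$

Let $O_k$ be the orthogonal projection on $(E_k^s)^\perp$, and put $Y_k=O_k\Pi^*_k$. Solve (10) backwards from a time tending to infinity. Since $O_k=O_kJ_k$, (7) and (S) remove the terminal term. This gives
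$$|O_kz_k-Y_k\omega(k)|\le\Sigma_k\eta_k,\qquad\Sigma_k=\sum_{j\ge k}\|O_k\Phi_{k,j+1}\|\chi_j<\infty.$$
By (6), the triple $(O_k,Y_k,\Sigma_k)$ is $\mathcal F_k^\infty$-measurable. By the strong Markov property, its value at $\tau$ has a fixed law and is independent of $(a_l,\omega(\tau))$. In particular $O_\tau a_l-Y_\tau\omega(\tau)\to0$ in probability.

Apply this simultaneously to a basis of forcings. By independence and compactness, there are deterministic $a'_l$, and $w_l\to w\in\mathbb T$ common to the basis, with $O_0a'_l-Y_0w_l\to0$ in probability. The finite-dimensional space of random vectors $\{O_0a:a\in V\}$ is closed in probability. So for every forcing there is a deterministic $a$ with $O_0a=Y_0w$ almost surely.

Let $V^s$ be the space of deterministic vectors that lie in $E_0^s$ almost surely. It is a proper subspace, and it is invariant by the Markov property. Let $\tilde z_t$ be the solution on $V$ with $v=0$ starting from $(a,w)$. Then $O_1\tilde z_1=Y_1e^Sw$, and $\tilde z_1$ is independent of $(O_1,Y_1)$. Hence $\tilde z_1$ is deterministic modulo $V^s$. The Itô isometry gives
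$$\mathsf F_i\tilde z_t+\mathsf R_ie^{St}w\equiv0\pmod{V^s},\qquad0\le t\le1.$$
Taking $t=0$ and $\mathsf R_1$ arbitrary shows that $\mathsf F_1$ is invertible on $V/V^s$. Taking all $\mathsf R_i=0$ then gives $\tilde z_t\equiv0$, so $\mathsf Pw\equiv0$ for every $\mathsf P$. This is impossible.

*Solvability in 2).* Assumption 3 gives $\mathsf B\neq0$. Take $2f^2/\lambda^2<c'<c$ and $\ell_k=\lceil c'\log k\rceil$. For each large $k$, apply on $[k-\ell_k,k-\ell_k+1)$ the constant input whose response at time $k+1$ is $-H_k\omega(k)$. This uses a preview of $\ell_k+1$, which is allowed for large $k$. Almost surely, the input has size at most $k^{o(1)}/\Phi_{k+1,k-\ell_k+1}$. For small $\varepsilon$ the probabilities
$$\mathbb P\big(\Phi_{\ell_k,0}\le e^{\varepsilon\ell_k}\big)\le e^{-(\lambda-\varepsilon)^2\ell_k/(2f^2)}$$
are summable. Each late interval serves at most two values of $k$, so $v\to0$ almost surely.

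One further steering step cancels the initial state and the finitely many remaining terms. At late integer times $l$ we then have $|\xi_l|\le\sum_{k\ge l}|\Phi_{l,k+1}H_k\omega(k)|$, which gives (S). ∎

## V. Example

Example 1 of [7] is the scalar plant with $A=0.2$, $B=0.5$, $F=0.3$, $G=0.2$, $D=0.1$, $S=0$ and a parameter $C$. Its zero dynamics have exponent
$$\lambda=\tfrac12\,(0.31-8.8\,C-4\,C^2).$$
For $C$ between about $-2.235$ and $0.035$ this is non-negative, and regulation without preview fails for almost all data. However, $\mathcal G=\mathbb R$. By Theorem 2(b), any positive preview gives exact regulation for every $C$.

Now put $G=0$, so that $\lambda=0.155-5C$. There are three regimes.

| Parameter | Preview needed for all data |
|---|---|
| $C>0.031$ | none |
| $C=0.031$ | no preview suffices |
| $C<0.031$ | logarithmic, with critical constant $0.18/(0.155-5C)^2$ |

At $C=0.031$ the noise-free plant has its zero at $0.045$ and is non-resonant in the classical sense, so this resonance is created by the noise. At $C=-0.5$ the critical preview is about $0.026\log t$.

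## VI. Conclusions

For the plants considered, the stochastic non-resonance condition is the absence of a zero Lyapunov exponent. Positive exponents reflect missing information. An arbitrarily short preview removes the obstruction in the directions reached by control-dependent noise. A logarithmic preview removes it in the remaining directions, provided that none of their exponents vanishes.

The regulators constructed here need an exact model. Those that use control-dependent noise also switch at unbounded rates and rely on the infinite variation of Brownian paths. We have not determined the critical constant for non-scalar plants, nor decided the case $c=2f^2/\lambda^2$.
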